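# A short proof of a corrected type I error bound for visual tests with safe confidence intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Mathieu (2025) bounds the probability that two betting confidence intervals for the same mean ever separate in a given direction. We show that this theorem is false as stated: its bound tends to $\alpha^{3/2}$ for small weights, whereas the exact worst-case probability is $\alpha-\alpha^2/4$. We then prove the stated bound, with the same constants, for all pairs of sample sizes at which the two samples carry comparable total weights. The proof takes half a page and uses only $1+x\le e^x$, Ville's inequality for each sample, and one integral. It covers the fixed-time test with equal sample sizes and ranges, and the sequential test under an explicit sampling rule.

**Keywords:** Confidence sequences, overlap tests, testing by betting, anytime-valid p-values

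## 1. Introduction

A reader who sees two disjoint confidence intervals on a plot will usually conclude that the two means differ. If each interval has level $1-\alpha$, a union bound shows that this conclusion is wrongly reached with probability at most $2\alpha$. With independent samples one hopes for much less.

Mathieu (2025) studies this question for bounded observations and the betting intervals of Waudby-Smith and Ramdas (2024). The main result, Theorem 8 there, states that when the means are equal, the intervals $I_n(X)$ and $I_m(Y)$ satisfy
$$
\mathbb P\big(\exists n,m\ge t_0:\ I_n(X)>I_m(Y)\big)\le B(\alpha,C_{t_0}), \tag{1}
$$
and likewise in the other direction. Here $C_{t_0}$ is a constant determined by the first $t_0$ betting weights, and
$$
B(\alpha,C)=\alpha\Big(\frac{\alpha C}{4}\Big)^{\frac1{1+C}}+\frac{\alpha^2}{4}\Big(\frac{4}{\alpha C}\Big)^{\frac{C}{1+C}} .
$$
For small weights, $C_{t_0}$ is close to $1$ and the bound is close to $\alpha^{3/2}$.

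**We do not prove (1) as stated, because it is false.** Once one interval has shrunk almost to the common mean, separation only requires the other interval to miss that mean, which can have probability of order $\alpha$. Theorem 5 gives the exact worst case. It thereby identifies the pairs $(\alpha,C_{t_0})$ for which (1) is valid, and proves (1) for all of them.

**Our main result is a short proof of the corrected statement** (Theorem 4). The bound $B(\alpha,C_{t_0})$ holds simultaneously over all pairs $(n,m)$ whose *imbalance* $\rho_{n,m}$ is at most $C_{t_0}+\frac12$. The imbalance is computable from the data: it is the formula for $C_{t_0}$, taken at times $n$ and $m$, with the two denominators exchanged. Table 1 compares the bounds.

| Pairs $(n,m)$ inspected | Stated in (1) | Proved here | Our bound at $\alpha=0.1$ |
|---|---|---|---|
| all $n,m\ge t_0$ | $\alpha^{3/2}$ (false) | $\alpha-\alpha^2/4$ (sharp) | $0.0975$ |
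| $\rho_{n,m}\le C_{t_0}+\frac12$ | $\alpha^{3/2}$ | $\alpha^{3/2}$ | $0.032$ |
| $\rho_{n,m}\le C_{t_0}$ | $\alpha^{3/2}$ | $\frac{\alpha^2}{2}\big(1+\log\frac2\alpha\big)$ | $0.020$ |

*Table 1: Bounds on the type I error in one direction, in the limit $C_{t_0}\to1$.*

Section 5 applies these results to the weights proposed by Mathieu (2025).

**Related works on overlapping intervals.** For Gaussian estimators, the level of the overlap test is known to depend on the ratio of the two standard errors (Goldstein and Healy, 1995; Schenker and Gentleman, 2001). The imbalance plays the role of that ratio. The closest work is Mathieu (2025), and we know of no other proof or correction of (1). Two ideas below come from that paper: comparing the wealth at a separating point with the wealth at the common mean, and controlling this comparison with the sums (2). We use none of its lemmas.

**Related works on p-values from martingales.** The reciprocal of the maximum of a test martingale is a p-value (Ville, 1939; Shafer et al., 2011). Jamieson and Jain (2018) use the fact that independent streams give independent p-values of this kind, whatever the order of sampling. Tavyrikov et al. (2026, Proposition 2.5) give a more general version. Our integral is a variant of the classical computation for a weighted product of independent p-values (Fisher, 1932; Good, 1955).

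## 2. Betting intervals and overlap tests

This section fixes the setting, which is that of Mathieu (2025).

### 2.1. Construction of the intervals

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ supported in $[a_P,b_P]$, and put $R_P=b_P-a_P$. Each weight $W_t(X)$ is a function of $X_1,\dots,X_{t-1}$ with $0<W_t(X)R_P<1$. Fix $\alpha\in(0,1)$ and write $\beta=\alpha/2$ throughout. The two wealth processes and the confidence interval are
$$
K_n^{\pm}(z;X)=\prod_{t=1}^n\big(1\pm W_t(X)(X_t-z)\big),\qquad
I_n(X)=\Big\{z\in\mathbb R:\ \max\big(K_n^+(z;X),K_n^-(z;X)\big)\le \tfrac1\beta\Big\}.
$$
The same notation applies to an i.i.d. sequence $Y_1,Y_2,\dots$ with law $Q$, independent of the first. Under the null hypothesis $H_0$, the two laws have a common mean $\mu$.

At $z=\mu$, the wealth processes are positive martingales started at $1$. Ville's inequality says that any such martingale $M$ satisfies $\mathbb P(\sup_{n\ge0}M_n\ge1/u)\le u$ for all $u>0$.

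**Remark 1 (Notation).** We write $I>z$ if every point of $I$ exceeds $z$, and $I>J$ if every point of $I$ exceeds every point of $J$. Mathieu (2025) denotes $I_n(X)$ by $C_n(\alpha;X,W)$.

### 2.2. Overlap tests and imbalance

An overlap test declares that $P$ has the larger mean when $I_n(X)>I_m(Y)$, and that $Q$ does when $I_n(X)<I_m(Y)$. The fixed-time test inspects one pair $(n,m)$. The sequential test starts at $(t_0,t_0)$ and adds observations until the intervals separate or a stopping rule accepts $H_0$.

Define
$$
\underline S_n(X)=\sum_{t=1}^n\frac{W_t(X)}{1+W_t(X)R_P},\qquad
\overline S_n(X)=\sum_{t=1}^n\frac{W_t(X)}{1-W_t(X)R_P}, \tag{2}
$$
and similarly for $Y$. Statement (1) assumes that the weights are deterministic up to a time $t_0\ge1$. Its constant and our imbalance are
$$
C_{t_0}=\max\left(\frac{\overline S_{t_0}(X)}{\underline S_{t_0}(X)},\frac{\overline S_{t_0}(Y)}{\underline S_{t_0}(Y)}\right),
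\qquad
\rho_{n,m}=\max\left(\frac{\overline S_{n}(X)}{\underline S_{m}(Y)},\frac{\overline S_{m}(Y)}{\underline S_{n}(X)}\right).
$$

## 3. Endpoints of the intervals and probability of separation

We record two facts about the intervals. The first unpacks their definition, and the second is needed only for the counterexamples.

### 3.1. Endpoints of the intervals

**Lemma 2 (Endpoints).** *The set $I_n(X)$ is a nonempty compact interval, and*
$$
I_n(X)>z\iff z\le b_P\ \text{ and }\ K_n^+(z;X)>1/\beta,
$$
$$
I_n(X)<z\iff z\ge a_P\ \text{ and }\ K_n^-(z;X)>1/\beta .
$$

This follows from the monotonicity of $K_n^\pm$ in $z$, as checked in Section B.1.

### 3.2. A lower bound on the probability of separation under $H_0$

**Lemma 3 (Separation with vanishing weights).** *Assume $H_0$, and let $P$ and $Q$ have positive variances. Suppose that for both samples, almost surely, $W_t\to0$ and $\sum_tW_t^2=\infty$. Let $\varepsilon,\gamma>0$ be constants such that:*

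- *$W_t(X)R_P\le\varepsilon$ and $W_t(Y)R_Q\le\varepsilon$ for all $t>t_0$;*
- *$\mathbb E\big[K\,\mathbf 1\{K\le1/\beta\}\big]\ge\gamma$ for both $K=K_{t_0}^+(\mu;X)$ and $K=K_{t_0}^-(\mu;Y)$.*

*Then*
$$
\mathbb P\big(\exists n,m\ge t_0:\ I_n(X)>I_m(Y)\big)\ge1-\Big(1-\frac{\beta\gamma}{1+\varepsilon}\Big)^2 .
$$

See Section B.2 for the proof. Under these conditions each interval shrinks to $\mu$, and Ville's inequality is nearly an equality when the jumps are small.

## 4. Bounds on the type I error

We first prove the corrected bound, and then determine what happens without the correction.

### 4.1. Bound under limited imbalance

**Theorem 4 (Type I errors, corrected).** *Assume $H_0$. For a constant $r\ge1$, let*
$$
\mathcal E_r=\big\{\exists n,m\ge1:\ \rho_{n,m}\le r\ \text{ and }\ I_n(X)>I_m(Y)\big\}.
$$
*Then*
$$
\mathbb P(\mathcal E_r)\le\alpha\int_0^1\min\big(1,\beta x^{-r}\big)\,\mathrm dx. \tag{3}
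$$
*Consequently, for every constant $C\ge1$, and in particular for $C=C_{t_0}$,*
$$
\mathbb P(\mathcal E_{C+1/2})\le B(\alpha,C). \tag{4}
$$
*Both bounds also hold with $I_n(X)<I_m(Y)$ in place of $I_n(X)>I_m(Y)$.*

**Proof.** Put
$$
p=\frac1{\sup_{n\ge0}K_n^+(\mu;X)},\qquad q=\frac1{\sup_{m\ge0}K_m^-(\mu;Y)} .
$$
These variables are independent. By Ville's inequality, each is stochastically at least as large as a uniform variable on $[0,1]$.

On $\mathcal E_r$, take a corresponding pair $(n,m)$ and a point $z$ with $I_n(X)>z>I_m(Y)$. By Lemma 2, both $K_n^+(z;X)$ and $K_m^-(z;Y)$ exceed $1/\beta$. Also $a_Q\le z\le b_P$, so all their factors are positive.

Suppose that $d=z-\mu\ge0$. Applying $1+x\le e^x$ to each factor gives
$$
\frac p\beta\le\frac{K_n^+(z;X)}{K_n^+(\mu;X)}=\prod_{t=1}^n\Big(1-\frac{d\,W_t(X)}{1+W_t(X)(X_t-\mu)}\Big)\le e^{-d\,\underline S_n(X)},
$$
$$
\frac q\beta\le\frac{K_m^-(z;Y)}{K_m^-(\mu;Y)}=\prod_{t=1}^m\Big(1+\frac{d\,W_t(Y)}{1-W_t(Y)(Y_t-\mu)}\Big)\le e^{d\,\overline S_m(Y)} .
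$$
Since $\overline S_m(Y)\le r\,\underline S_n(X)$, it follows that
$$
p\le\beta\qquad\text{and}\qquad q\le\beta(\beta/p)^r. \tag{5}
$$
If $z<\mu$, the same argument applied to the samples $(-Y,-X)$ gives (5) with $p$ and $q$ exchanged.

Condition (5) is preserved when $p$ or $q$ decreases, so its probability is at most its value for independent uniform variables. Adding the two cases,
$$
\mathbb P(\mathcal E_r)\le2\int_0^\beta\min\big(1,\beta(\beta/u)^r\big)\,\mathrm du .
$$
The substitution $u=\beta x$ gives (3).

For (4), let $s=(\alpha C/4)^{1/(1+C)}$, so that $B(\alpha,C)=\alpha\big(s+\frac\beta2s^{-C}\big)$. If $s\ge1$, it suffices that the integral in (3) is at most $1$. If $s<1$, that integral with $r=C+\frac12$ is at most
$$
s+\beta s^{1-C}\int_s^1x^{-3/2}\,\mathrm dx=s+2\beta s^{-C}(\sqrt s-s)\le s+\tfrac\beta2s^{-C},
$$
because $\sqrt s-s\le\frac14$. Exchanging $X$ and $Y$ gives the other direction. ∎

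The sample sizes have disappeared from (5), so uniformity in $(n,m)$ needs no further argument. The proof uses no product martingale, no window around the separating point, and no burn-in or monotonicity of the weights.

For $r>1$, the right side of (3) equals $\alpha(r\beta^{1/r}-\beta)/(r-1)$. At $r=C$ with $C>1$ fixed, this has order $\alpha^{1+1/C}$ as $\alpha\to0$, which improves on the order $\alpha^{1+1/(1+C)}$ of $B(\alpha,C)$. As $r\to1$ it tends to $\frac{\alpha^2}2(1+\log\frac2\alpha)$.

### 4.2. Exact bound without a limit on the imbalance

**Theorem 5 (Worst case over all sample sizes).** *Fix $\alpha\in(0,1)$, $t_0\ge1$ and $C>1$. Consider all laws satisfying $H_0$ and all weights that are deterministic up to $t_0$ with $C_{t_0}=C$. Over this class,*
$$
\sup\ \mathbb P\big(\exists n,m\ge t_0:\ I_n(X)>I_m(Y)\big)=\alpha-\frac{\alpha^2}4 .
$$
*The supremum is unchanged if we require $P=Q$ and a single deterministic, non-increasing weight sequence for both samples.*

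See Section A.1 for the proof. Thus (1) is valid for a given pair $(\alpha,C_{t_0})$ if and only if $B(\alpha,C_{t_0})\ge\alpha-\alpha^2/4$. For every $\alpha\le1/2$, it fails when $C_{t_0}$ is close enough to $1$.

**Remark 6 (The gap in the original argument).** Mathieu (2025, Appendix B.3) first treats the case $\mu\in[\widehat F-L_X,\widehat F+L_Y]$, where $\widehat F$ separates the intervals. The remaining cases are taken to be $\mu\ge\widehat F+L_X$ and $\mu<\widehat F-L_Y$. The two margins have been exchanged, so the cases are not exhaustive when $L_X\ne L_Y$. This exchange is why $C_{t_0}$ appears there in place of $\rho_{n,m}$. The argument also applies Ville's inequality to a product with two free time indices, which that inequality does not cover.

## 5. Examples and counterexamples

We now turn to the weights of Mathieu (2025, Equations (4) and (5)). For a tuning constant $c>0$, let
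$$
L=\log(2/\alpha),\qquad \omega(v)=\frac1{R_P}\Big(1+\sqrt{\frac{v}{8c^2L}}\Big)^{-1}.
$$
The *fixed-time weights* for a sample of size $n$ are $W_t(X)=\omega(n)$. The *anytime weights* are $W_t(X)=\omega(t\log(t+1))$ for $t\le t_0$, and
$$
W_t(X)=\min\left\{\Big(R_P+\sqrt{t\log(t+1)\,\widehat\sigma_{t-1}^2/(2L)}\Big)^{-1},\ \omega\big(t_0\log(t+1)\big)\right\}\quad\text{for }t>t_0,
$$
where $\widehat\sigma_{t-1}^2$ is the empirical variance of $X_1,\dots,X_{t-1}$. The weights for $Y$ are defined in the same way with $R_Q$.

### 5.1. Tests that satisfy the stated bound

**Corollary 7 (Balanced tests).** *Assume $H_0$ and $R_P=R_Q$. Suppose that both samples use the same deterministic weights $w_1,\dots,w_{t_0}$, and that no later weight exceeds $\min_{t\le t_0}w_t$. Then the type I error in each direction is at most $B(\alpha,C_{t_0})$ for each of the following tests:*

1. *the fixed-time test with $n=m=t_0$;*
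2. *the sequential test that inspects only $n=m$, if the later weights are also deterministic and common to both samples;*
3. *the sequential test that draws from $P$ when $\underline S_n(X)\le\underline S_m(Y)$ and from $Q$ otherwise, if $t_0\ge2C_{t_0}$.*

See Section A.2 for the proof. One can always arrange $R_P=R_Q$ by enlarging one of the two support intervals before computing the weights. The fixed-time weights are then covered by item 1, and the data-dependent anytime weights by item 3.

### 5.2. Failure of the stated bound with the proposed weights

**Proposition 8 (Counterexamples).**

1. *Fix $c$, $t_0$ and any two bounded laws with equal means and positive variances. With the anytime weights, (1) fails for all sufficiently small $\alpha$.*
2. *Let $\alpha=10^{-3}$ and $c=1$. With the fixed-time weights, there are $t_0$ and two centered laws such that $\mathbb P(I_{t_0}(X)>I_{t_0}(Y))>B(\alpha,C_{t_0})$.*

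See Section A.3 for the proof. By item 2, requiring equal sample sizes is not enough to repair (1).

## 6. Conclusion

Separation of two betting intervals forces two independent p-values into the region (5) or its mirror image, and the area of these regions bounds the type I error. This recovers the bound of Mathieu (2025) for imbalance up to $C_{t_0}+\frac12$. Without a limit on the imbalance, the exact worst case is $\alpha-\alpha^2/4$.

We do not claim that the margin $\frac12$ is optimal. The coverage of the individual intervals is unaffected by the correction. The type II and type III results of that paper do not rely on (1), and we have not examined them here.

## Appendix A. Proofs of the remaining results

### A.1. Proof of Theorem 5

*Upper bound.* If $I_n(X)>I_m(Y)$, then $I_n(X)>\mu$ or $I_m(Y)<\mu$. By Lemma 2, the variables $p$ and $q$ from the proof of Theorem 4 then satisfy $\min(p,q)\le\beta$. By independence, this has probability at most $1-(1-\beta)^2=\alpha-\alpha^2/4$.

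*Lower bound.* For $\delta\in(0,1)$, let $P=Q$ put mass $1-\delta$ at $0$ and spread the remaining mass uniformly over $[-\frac12,\frac12]$. Then $\mu=0$ and $R_P=R_Q=1$. Put $w=(C-1)/(C+1)$ and take $0<\varepsilon\le w$. For both samples, use the weight $w$ for $t\le t_0$ and $\varepsilon/\sqrt t$ for $t>t_0$. These weights are non-increasing, and $C_{t_0}=(1+w)/(1-w)=C$.

With probability $(1-\delta)^{t_0}$, the first $t_0$ observations of a sample are all zero, and its wealth at $\mu$ is then $1$. Lemma 3 therefore applies with $\gamma=(1-\delta)^{t_0}$. Its lower bound tends to $1-(1-\beta)^2$ as $\delta,\varepsilon\to0$. ∎

### A.2. Proof of Corollary 7

By Theorem 4, it suffices to show that every inspected pair has $\rho_{n,m}\le C_{t_0}+\frac12$.

Write $R=R_P=R_Q$ and $w_*=\min_{t\le t_0}w_t$. A weight $w$ contributes terms to $\overline S$ and $\underline S$ in the ratio $(1+wR)/(1-wR)$, which increases with $w$. Hence $C_{t_0}$ is at least the ratio for $w_*$, and so at least the ratio for any later weight. It follows that $\overline S_n\le C_{t_0}\underline S_n$ for both samples and all $n\ge t_0$. Thus, for $n,m\ge t_0$,
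$$
\rho_{n,m}\le C_{t_0}\max\left(\frac{\underline S_n(X)}{\underline S_m(Y)},\frac{\underline S_m(Y)}{\underline S_n(X)}\right).
$$
In items 1 and 2, the maximum equals $1$.

In item 3, let $h=w_*/(1+w_*R)$. At $(t_0,t_0)$ the two sums are equal and at least $t_0h$. Each step adds at most $h$ to the smaller sum, so they never differ by more than $h$. Therefore $\rho_{n,m}\le C_{t_0}(1+1/t_0)\le C_{t_0}+\frac12$. ∎

### A.3. Proof of Proposition 8

*Item 1.* For each sample, the empirical variance converges almost surely to the variance $\sigma^2>0$. Hence $W_t^2\sim2L/(\sigma^2t\log t)$, so $W_t\to0$ and $\sum_tW_t^2=\infty$.

If $\alpha\le2^{1-t_0}$, each wealth at $\mu$ and time $t_0$ is at most $2^{t_0}\le1/\beta$. Lemma 3 with $\gamma=\varepsilon=1$ then shows that the left side of (1) is at least $\alpha/4$.

On the other hand, $C_{t_0}$ is at most the largest termwise ratio in (2), which is $1+2\sqrt{8c^2L/\log2}=O(\sqrt L)$. Therefore, as $\alpha\to0$,
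$$
\frac{B(\alpha,C_{t_0})}{\alpha}=\Big(1+\frac1{C_{t_0}}\Big)\Big(\frac{\alpha C_{t_0}}4\Big)^{\frac1{1+C_{t_0}}}\le4\,\alpha^{\frac1{1+C_{t_0}}}\longrightarrow0 .
$$

*Item 2.* Write $n=t_0$. Let $P$ be uniform on $\{-1,1\}$ and $Q$ uniform on $\{-\varepsilon,\varepsilon\}$, so that $R_P=2$ and $R_Q=2\varepsilon$. The weights are $w=\omega(n)$ for $X$ and $w/\varepsilon$ for $Y$, and $w\sqrt n\to\sqrt{2L}$ as $n\to\infty$. The constant $C_{t_0}=(1+2w)/(1-2w)$ does not depend on $\varepsilon$ and tends to $1$. Hence
$$
B(\alpha,C_{t_0})\longrightarrow\alpha^{3/2}<3.2\cdot10^{-5}.
$$

Let $Z$ be standard normal. By the central limit theorem,
$$
\log K_n^+(0;X)=w\sum_{t=1}^nX_t-\frac{nw^2}2+O(nw^3)
$$
converges in law to $\sqrt{2L}\,Z-L$. Since $\sqrt{2L}<3.9$, Lemma 2 gives
$$
\mathbb P(I_n(X)>0)\longrightarrow\mathbb P\big(Z>\sqrt{2L}\big)>4.7\cdot10^{-5}.
$$

Fix $n$ so large that $\mathbb P(I_n(X)>0)>B(\alpha,C_{t_0})$. The interval $I_n(X)$ takes finitely many values, all compact, and $I_n(Y)$ is $\varepsilon$ times one of these values. For small enough $\varepsilon$, the event $I_n(X)>0$ therefore implies $I_n(X)>I_n(Y)$. ∎

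## Appendix B. Proofs of the lemmas

### B.1. Proof of Lemma 2

We omit $n$ and $X$ from the notation. On $(-\infty,b_P]$, the factors of $K^+$ are positive and strictly decreasing in $z$. So $K^+$ decreases from $+\infty$ to $K^+(b_P)\le1$, and crosses $1/\beta$ at a single point $\ell<b_P$. Likewise, $K^-$ increases on $[a_P,\infty)$ and crosses $1/\beta$ at a single point $u>a_P$.

Comparing factors gives $|K^+(z)|\le K^-(z)$ for $z>b_P$, and $|K^-(z)|\le K^+(z)$ for $z<a_P$. Hence $z\notin I$ exactly when $z<\ell$ or $z>u$.

If $u<\ell$, any point between them lies in $[a_P,b_P]$ and has $K^+K^->1$. This is impossible, because $K^+K^-=\prod_t(1-W_t^2(X_t-z)^2)\le1$ on that interval. Thus $I=[\ell,u]$ is nonempty, and both equivalences follow. ∎

### B.2. Proof of Lemma 3

We use the strong law for square-integrable martingales (Williams, 1991, Sections 12.13–12.14). If $N$ has predictable quadratic variation $\langle N\rangle$, then almost surely $N_n$ converges on $\{\langle N\rangle_\infty<\infty\}$, and $N_n/\langle N\rangle_n\to0$ on the complement.

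Write $W_t=W_t(X)$, $V_n=\sum_{t\le n}W_t^2$, $\sigma^2=\operatorname{Var}(X_1)$ and $M_n=K_n^+(\mu;X)$. The martingales
$$
\sum_{t\le n}W_t(X_t-\mu)\qquad\text{and}\qquad\sum_{t\le n}W_t^2\big((X_t-\mu)^2-\sigma^2\big)
$$
have bounded increments and predictable quadratic variation $O(V_n)$. Since $V_n\to\infty$, both are $o(V_n)$ almost surely. This has two consequences.

First, $\log(1+x)\le x-x^2/4$ for $|x|<1$. Hence $\log M_n\le-\sigma^2V_n/4+o(V_n)$, and $M_n\to0$ almost surely.

Second, $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, and $W_t\to0$ implies $V_n=o(\sum_{t\le n}W_t)$. So almost surely, for every $z\in[a_P,\mu)$,
$$
\log K_n^+(z;X)\ge(\mu-z)\sum_{t\le n}W_t-O(V_n)\longrightarrow\infty .
$$
Since $\sigma^2>0$, we have $a_P<\mu$, and Lemma 2 gives $\liminf_n\min I_n(X)\ge\mu$. Symmetrically, $K_m^-(\mu;Y)\to0$ and $\limsup_m\max I_m(Y)\le\mu$ almost surely.

Now let $\tau=\inf\{n\ge t_0:M_n>1/\beta\}$. The process $\mathbf 1\{M_{t_0}\le1/\beta\}\,M_{n\wedge\tau}$, for $n\ge t_0$, is a martingale with mean at least $\gamma$. It is bounded by $(1+\varepsilon)/\beta$ and tends to $0$ on $\{\tau=\infty\}$. Bounded convergence gives
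$$
\mathbb P(\tau<\infty)\ge\frac{\beta\gamma}{1+\varepsilon}.
$$
On $\{\tau<\infty\}$ we have $\min I_\tau(X)>\mu$, so almost surely $I_\tau(X)>I_m(Y)$ for all large $m$.

The same probability bound holds for $\tau'=\inf\{m\ge t_0:K_m^-(\mu;Y)>1/\beta\}$. On $\{\tau'<\infty\}$, almost surely $I_n(X)>I_{\tau'}(Y)$ for all large $n$. The events $\{\tau<\infty\}$ and $\{\tau'<\infty\}$ are independent, so their union has probability at least $1-\big(1-\beta\gamma/(1+\varepsilon)\big)^2$. ∎
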